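# The Power of One Client: Exponential Exchange Rates Between Privacy Budgets in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client selection in differentially private federated learning (DPFL) is usually guided by bounds in which the contributions of clients add up. Under such bounds, several conservative clients can stand in for a generous one. We determine when this substitution is possible for every learning task.

Consider a client with $D$ IID records and budget $\epsilon\le1$. Replacing it by clients with $D$ records and budget $\epsilon/100$ takes $\exp(\Theta(\epsilon^2D))$ of them, up to polynomial factors. The lower bound holds for all interactive protocols, on the task of choosing a good model from a finite list. For federations with arbitrary dataset sizes and pure privacy budgets, we give necessary and sufficient conditions for replacement that agree up to constants in thresholds and exponents and up to polynomial factors. As consequences, we determine the exponent of the number of conservative clients needed to learn a finite class, and we show that every monotone set function arises, to any accuracy, as the objective of a client selection problem with IID data.

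## I. Introduction

In DPFL, a parameter server (PS) trains a model from messages that each client privatizes according to its own budget. Since budgets and dataset sizes vary, the PS needs to know how much one client is worth relative to others.

Ma *et al.* [1] address this question for noisy gradient descent on smooth, strongly convex losses. Let client $n$ have $D_n$ records and budget $(\epsilon_n,\delta_n)$. With IID data and their optimal selection rule [1, Proposition 1], the noise term in their bound depends on the federation through one sum. It is $\sum_nD_n\epsilon_n$ for the Laplace mechanism and $\sum_nD_n^2\epsilon_n^2/\ln(1/\delta_n)$ for the Gaussian mechanism. A constant-factor reduction in budgets is thus repaired by a constant factor more clients. They also apply their selection method to non-convex models, where their analysis does not apply.

This raises a question that does not depend on a loss function or an optimizer: *which groups of clients can do everything that a given client can do?* It is known that clients with one record each can be exponentially weaker than a client with many records [10], [11]. In those separations, the weak clients lack data. We show that a constant-factor difference in budgets alone has the same effect, even when every client has enough data to solve the task without privacy.

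Write $b=\epsilon D$ for the given client and $b'=\epsilon'D'$ for its replacements. Our contributions are as follows.

- We prove an exponential lower bound for fully interactive protocols, in which the clients may all have different sizes.
- We design a protocol that simulates any private mechanism and matches the exponent up to a constant. For $b'\ge1$ and large $\epsilon^2D$, the two results give the following table.

| Replacement clients | Number needed |
|---|---|
| $D'\ge D$ and $b'\ge2b$ | $1$ |
| $D'\ge D$ and $b'\le b/100$ | $\exp(\Theta(b^2/D')\pm O(\ln b))$ |
| $D'<D/50$ | no finite number |

- We apply these bounds to learning a class of $H$ models to excess loss $\alpha$. If each client has enough data to learn alone but its budget falls short by a constant factor, the exponent of the number of clients needed is $\Theta(\ln^2H/(\alpha^2D'))$.
- We show that the value of a selected group can be any monotone function of the client types in it. In general it is neither additive nor submodular.

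Sec. II defines the problem. Sec. III presents the lower bounds. Sec. IV presents the protocol and the consequences for client selection. Sec. V discusses related work, and Sec. VI concludes. The appendices contain the proofs.

## II. Preliminary and Problem Statement

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. Their values may change between occurrences.

### A. Preliminary of Differential Privacy

Records belong to a finite set $\mathcal X$. Two datasets in $\mathcal X^D$ are adjacent if they differ in one position.

**Definition 1** ([22]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr\{\mathcal M(S)\in E\}\le e^\epsilon\Pr\{\mathcal M(S')\in E\}+\delta$ for all adjacent $S,S'$ and all events $E$. When $\delta=0$, it is called $\epsilon$-DP, or pure.

We use the Laplace mechanism, group privacy [22], and the following two results.

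**Theorem 1** (Exponential Mechanism [8]). If each score $q_y(S)$ changes by at most $\Delta$ between adjacent datasets, then choosing $y$ with probability proportional to $\exp(\epsilon q_y(S)/(2\Delta))$ is $\epsilon$-DP.

**Theorem 2** (Subsampling [9]). Let $\mathcal M$ be $\epsilon$-DP on $D$ records. Applying it to $D$ records drawn without replacement from $D'\ge D$ records is $\tilde\epsilon$-DP, where $\tilde\epsilon=\ln(1+\frac D{D'}(e^\epsilon-1))$. In particular, $\tilde\epsilon\le2\epsilon D/D'$ for $\epsilon\le1$.

### B. Problem Statement

A federation has $N$ clients. Client $n$ holds $S_n\sim P^{D_n}$, independently of the others, where $P$ is unknown. We call $b_n=\epsilon_nD_n$ its *capacity*.

A protocol starts with public random coins and runs for an arbitrary finite number of steps. At each step, the PS adaptively selects a client, which sends a message of any length. Clients may be selected repeatedly. The output is a function of the transcript, which includes the public coins. For every $n$ and all fixed datasets of the other clients, the transcript must be $(\epsilon_n,\delta_n)$-DP as a function of $S_n$. This is record-level privacy without a trusted server, as in [1]–[3]. Unless stated otherwise, $\delta_n=0$.

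Given the datasets, a transcript prefix $\tau$ has density

$$\prod_{n=1}^Na_n(\tau,S_n)\tag{1}$$

with respect to a measure that does not depend on the data. Here $a_n$ is the product of the conditional densities of the messages of client $n$. It starts at $1$ and changes only when that client speaks.

**An Illustrative Example.** The PS can recruit one hospital with $D$ records and budget $1$, or $N$ hospitals with $D$ records each and budget $0.01$. For estimating a bounded scalar mean, a constant $N$ suffices to match the first option. We exhibit a model selection task for which $N$ must be exponential in $D$.

**Formal Problem Definition.** Fix a reference client $(D,\epsilon)$ with $\epsilon\le1$ and capacity $b=\epsilon D\ge1$.

**Definition 2** (Replacement). A federation *$\beta$-replaces* $(D,\epsilon)$ if the following holds for every finite $\mathcal X$ and every $\epsilon$-DP mechanism $\mathcal M$ on $\mathcal X^D$ with finite range. There is a protocol whose output is, for every $P$, within total variation distance $\beta$ of $\mathcal M(S)$ with $S\sim P^D$.

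A *task* consists of a prior on $P$ and a utility in $[0,1]$ that depends on $P$ and the output. A federation that $\beta$-replaces a client matches its expected utility on every task, up to $\beta$.

## III. Lower Bound Analysis with Heterogeneous Privacy

### A. Model Selection Task

Assume $\epsilon^2D\ge100$, and set

$$\ell=\lfloor\epsilon^2D/48\rfloor,\qquad H=\lceil e^{\epsilon^2D/8}\rceil .$$

The task $\mathsf{Sel}(D,\epsilon)$ is defined as follows.

1. Each model $y\in[H]$ receives an independent level $u_y\in\{0,\dots,2\ell\}$ from the prior $\pi(u)\propto e^{-u}$.
2. A record $x\in\{\pm1\}^H$ has independent coordinates with means $\theta_y=12u_y/b\in[0,1/2]$. Model $y$ has loss $(1-x_y)/2$ on this record.
3. The output $\hat y$ succeeds if $u_{\hat y}\ge\ell$.

**Lemma 1.** The client $(D,\epsilon)$ solves $\mathsf{Sel}(D,\epsilon)$ with probability at least $1-10e^{-\ell}$ by choosing $y$ with probability proportional to $\exp(\frac\epsilon4\sum_{i=1}^Dx_{iy})$.

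Each level is $e$ times rarer than the preceding one, but the mechanism gives it at least $e^2$ times more weight on average. Appendix A gives the proof.

### B. Analysis of Interactive Protocols

We first bound what a transcript reveals about one dataset. The next lemma is a second-moment version of the max-information bound of [16].

**Lemma 2.** Let $\mathcal M$ be $(\epsilon',\delta')$-DP on $D'$ records, and let $\mu$ be its output law when $S\sim P^{D'}$. Let $w(\cdot,S)$ be the density of $\mathcal M(S)$ with respect to $\mu$. Take expectations over independent $\tau\sim\mu$ and $S\sim P^{D'}$. There is a function $\tilde w\ge0$ such that, for almost every $\tau$,

$$\mathbb E_S\tilde w=1,\qquad \mathbb E_S\tilde w^2\le e^{\epsilon'^2D'},$$

and $\mathbb E_{\tau,S}|w-\tilde w|\le4D'\delta'$.

It follows that one client cannot be informative about too many models. For $0<\eta\le1$, define the convex function $\psi_\eta(r)=(|r-1|-\eta/2)_+$.

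**Lemma 3.** In Lemma 2, let $P$ be the product law on $\{\pm1\}^H$ with mean $\theta\in[0,1/2]^H$, and assume $H^2D'\delta'\le1$. Let $s\ge0$, and let $Y$ be a set of coordinates with $\theta_y+s\le1/2$. For $y\in Y$, let $r_y$ be the density, with respect to $\mu$, of the output law when $\theta_y$ alone is increased by $s$. Then

$$\sum_{y\in Y}\mathbb E_\mu\psi_\eta(r_y)\le\frac4\eta\exp(\epsilon'^2D'+4D's^2).$$

Both lemmas are proved in Appendix B. We can now state the main lower bound.

**Theorem 3** (Small Budgets). Suppose that every client satisfies

$$D_n\ge D/50,\qquad b_n\le b/100,\qquad\delta_n\le e^{-\epsilon^2D}/D_n.$$

Then every protocol solves $\mathsf{Sel}(D,\epsilon)$ with probability at most

$$4e^{-\ell}+C\ell^4\Big(\sum_{n=1}^Ne^{-b^2/(14400D_n)}\Big)^3.\tag{2}$$

The proof, in Appendix C, rests on two observations.

- Raising a model by $j$ levels makes it $e^j$ times rarer. By Lemma 3, the total sensitivity of client $n$ to such changes is of order $\exp(b_n^2/D_n+O(j^2D_n/b^2))$. Rarity dominates when $j$ is a small multiple of $b^2/D_n$.
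- The right value of $j$ differs among clients, so a single change of distribution does not handle them all. We give each client its own tree of comparisons between levels and stop at the first informative comparison. This also rules out cooperation between a few large clients and many smaller ones.

### C. Clients with Small Datasets

Clients with much less data can be made useless on the same task, whatever their pure budgets are.

**Theorem 4** (Arbitrary Sizes). Let $\epsilon^2D\ge900$. Consider a federation with pure budgets in which every client with $D_n\ge D/50$ has $b_n\le b/300$. There is a task that $(D,\epsilon)$ solves with probability at least $1-Ce^{-c\epsilon^2D}$, while every protocol for the federation succeeds with probability at most

$$Ce^{-c\epsilon^2D}+Cb^4\Big(\sum_{n:D_n\ge D/50}e^{-cb^2/D_n}\Big)^3.$$

We encrypt the records and attach a share of the key to each one. Small clients cannot recover the key, and it is too long for the other clients to publish. Appendix D gives the proof.

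## IV. Replacing and Selecting Clients

### A. Replacement Criterion

**Theorem 5** (Replacement). Consider any federation with pure budgets.

**(a)** For $\beta\in(0,1)$, it $\beta$-replaces $(D,\epsilon)$ if some client has $D_n\ge D$ and $b_n\ge2b$, or if

$$\sum_{n:D_n\ge D}\min\{1,b_n^2\}\,e^{-16b^2/D_n}\ge Cb^7\beta^{-10}.\tag{3}$$

Each client is selected at most once.

**(b)** Suppose that $\epsilon^2D\ge C$ and that the federation $\frac12$-replaces $(D,\epsilon)$. Then some client has $D_n\ge D/50$ and $b_n>b/300$, or

$$\sum_{n:D_n\ge D/50}e^{-cb^2/D_n}\ge cb^{-4/3}.\tag{4}$$

Part (b) follows from Theorem 4. The first case of part (a) is Theorem 2.

For the second case, public coins turn the mechanism into a random choice of an index, following the Poisson private representation of Liu *et al.* [15]. Lemma 2 implies that clients of size $D'$ mostly choose from a common set of $\exp(O(b^2/D'))$ indices. The PS samples from this set one bit at a time, using scalar Laplace reports. Appendix E gives the protocol and its analysis.

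### B. Exchange Rates

Let $R$ be the least number of clients of type $(D',\epsilon')$ that $0.1$-replace $(D,\epsilon)$, and let $b'=\epsilon'D'$.

**Corollary 1.** Let $\epsilon^2D\ge C$. If $D'\ge D$ and $b'\ge2b$, then $R=1$. If $D'<D/50$, then $R=\infty$. If $D'\ge D$ and $1\le b'\le b/100$, then

$$c\,\frac{b^2}{D'}-C\ln b\ \le\ \ln R\ \le\ C\,\frac{b^2}{D'}+C\ln b .$$

*Proof.* The last lower bound follows from Lemma 1 and Theorem 3. The other claims follow from Theorem 5. ∎

Take $D'=D$ and $\epsilon'=\epsilon/100$, with $b\ge100$. By Corollary 1 and (3), $R$ is polynomial in $b$ exactly when $\epsilon^2D=O(\ln b)$. Thus, up to a logarithm, budgets stop being polynomially exchangeable at $\epsilon=1/\sqrt D$.

The same exponent governs a standard learning problem. Given $H$ models with losses in $\{0,1\}$, the goal is to find one with excess population loss at most $\alpha$, with probability at least $2/3$, for every distribution of loss vectors. A single client can do this when $D'\ge C\alpha^{-2}\ln H$ and $\epsilon'D'\ge C\alpha^{-1}\ln H$ [10].

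**Corollary 2** (Finite Classes). Let $\alpha\le1/20$ and $H\ge C$. Suppose that $D'\ge C\alpha^{-2}\ln H$ and $1\le\epsilon'D'\le c\alpha^{-1}\ln H$. The least number $N$ of clients of type $(D',\epsilon')$ that solve this problem satisfies

$$\ln N=\Theta\Big(\frac{\ln^2H}{\alpha^2D'}\Big)\pm O\Big(\ln\frac{\ln H}\alpha\Big).$$

*Proof.* For the upper bound, the learner of [10] succeeds with probability $0.9$ for $\epsilon=\alpha$ and some $D=\Theta(\alpha^{-2}\ln H)$. Apply Theorem 5(a) with $\beta=0.1$.

For the lower bound, take $\epsilon=20\alpha$ and $D=\lfloor8\epsilon^{-2}\ln H\rfloor$, so that $b=\Theta(\alpha^{-1}\ln H)$. The task $\mathsf{Sel}(D,\epsilon)$ has at most $H$ models. Pad it with models of constant loss $1$. Since $\pi(2\ell)\ge e^{-2\ell}/2$, some model has level $2\ell$ with probability at least $0.9$. In that event, every model below level $\ell$ has excess loss greater than $6\ell/b\ge\epsilon/16>\alpha$. A learner therefore solves $\mathsf{Sel}(D,\epsilon)$ with probability above $1/2$, and Theorem 3 applies. ∎

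In particular, fix $\alpha$ and let $D'=\Theta(\alpha^{-2}\ln H)$. A constant-factor reduction of the budget raises the required number of clients from one to $H^{\Omega(1)}$.

### C. Client Selection

The *value* of a group of clients for a task is the supremum of the expected utility over protocols that select only members of the group.

**Theorem 6.** Let $J,M\ge1$ be integers and let $\gamma\in(0,1)$. There are $J$ client types, with budgets at most $1$ and sizes at most $C^J\ln(2M/\gamma)$, with the following property. For every monotone $V:2^{[J]}\to[0,1]$, there is a task on which every group with at most $M$ clients of each type has value within $\gamma$ of $V(A)$, where $A$ is the set of types in the group.

The proof is in Appendix F. For example, $V(A)$ may be the indicator that $A$ contains a prescribed set of $K$ types. The right $K$ clients then succeed, while $M$ copies of all types but one of these fail. The sizes and budgets do not depend on the prescribed set, so a selection rule that sees only sizes and budgets cannot identify it.

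### D. Discussion

**Relation to Convergence Bounds.** Our results do not contradict [1], whose analysis assumes strong convexity. They show that additive client scores need assumptions on the task, even with IID data.

**Approximate Privacy.** An exponentially small $\delta_n$ is necessary in Theorem 3. Publishing one's dataset with probability $\delta$ is $(0,\delta)$-DP, so $O(1/\delta)$ such clients of size at least $D$ replace the reference client. Theorem 4 is proved only for pure budgets.

**Limitations.** The constants are not optimized, and the bounds are asymptotic. We do not settle the constant-factor gaps between the cases of Corollary 1. The hard records are long, since they list the losses of $H$ models, and in Theorem 4 their length also depends on the federation. The simulation in Theorem 5 is not claimed to be computationally efficient.

## V. Related Work

### A. Federated Learning with Heterogeneous Privacy

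Biased selection is optimized through convergence bounds in [1] and, more recently, in [5]. Optimal rates without a trusted server are known for convex losses under approximate privacy [2], [3], for nonparametric regression with unequal budgets [4], and for mean estimation with heterogeneous local privacy [6]. Cyffers and Ziani [7] bound the benefit of personalized budgets in estimation. Each of these works fixes a class of problems. To our knowledge, the cost of replacing one client by others over all tasks has not previously been characterized.

### B. Separations and Simulations

Exponential gaps between central and local privacy are known for parity [10] and selection [11]. Beimel *et al.* [12] show that a small curator and local clients together can solve tasks that neither can solve alone. This is the closest predecessor of Theorem 6. The local clients in these works hold one record each, whereas Theorem 3 allows them more data than the client they replace.

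Bun *et al.* [13] convert private algorithms into replicable ones at a quadratic cost in samples, and show that this cost can be necessary. Ghazi *et al.* [14] use correlated sampling for user-level private learning. These works suggest the polynomial regime $D'\gtrsim b^2$ of Theorem 5(a). Our results determine the exponential cost below that scale. The lower bound also covers interactive clients that never agree on a solution individually.

Several tools come from earlier work. The factorization (1) underlies the interactive lower bounds of [17], [18], and orthogonality of likelihood ratios is exploited in [19]. The index distribution in Appendix E is due to [15]. Appendix D uses Shamir's secret sharing [21]. The third row of our table is a private counterpart of the hierarchy of $k$-wise statistical queries [20].

## VI. Conclusion

We characterized, up to constants and polynomial factors, when a heterogeneous federation can replace a private client. The exchange rate between budgets is polynomial when the replacement clients have about $(\epsilon D)^2$ records or more, and it grows exponentially below that size. Three questions remain open: whether every fixed budget ratio above one gives an exponential gap, what the exact exponent is, and whether the gap persists for short records.

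## Appendix A: Proof of Lemma 1

If $X\in[e^{-a},e^a]$, then $X^2\le2X\cosh a-1$. Hence

$$\mathbb EX^2\le\cosh^2(a)\,(\mathbb EX)^2\le e^{a^2}(\mathbb EX)^2.\tag{5}$$

The mechanism is $\epsilon$-DP by Theorem 1 with $\Delta=2$. The weights $W_y=\exp(\frac\epsilon4\sum_ix_{iy})$ are IID under the prior. Put $\kappa=\tanh(\epsilon/4)\in[0.24\epsilon,1/4]$. Then

$$m(u):=\mathbb E[W_y\mid u_y=u]=\cosh^D(\epsilon/4)\,(1+12\kappa u/b)^D .$$

For $u<2\ell$,

$$\ln\frac{m(u+1)}{m(u)}\ge\frac{12D}b\cdot\frac\kappa{1+\kappa/2}\ge2 .$$

Thus $\pi(u)m(u)$ grows by a factor of at least $e$ per level. Writing $\bar W=\mathbb EW_y$, we obtain

$$\mathbb E[W_y\mathbf 1\{u_y<\ell\}]\le e^{-\ell}\bar W.\tag{6}$$

Apply (5) to each record, conditionally on $u_y$. Since $\pi(2\ell)\ge e^{-2\ell}/2$,

$$\mathbb EW_y^2\le e^{\epsilon^2D/16}m(2\ell)\bar W\le2e^{\epsilon^2D/16+2\ell}\bar W^2 .$$

By Chebyshev's inequality, $\sum_yW_y<H\bar W/2$ has probability at most $8e^{2\ell-\epsilon^2D/16}\le8e^{-\ell}$. By (6), failure outside this event has probability at most $2e^{-\ell}$. ∎

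## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $S=(x_1,\dots,x_{D'})$ and $w_i=\mathbb E[w\mid\tau,x_1,\dots,x_i]$, so that $w_0=1$. Let $\rho_i=w_i/w_{i-1}$, with $0/0=1$. Let $\hat\rho_i$ be $\rho_i$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$, and set

$$\tilde\rho_i=\hat\rho_i/\mathbb E_{x_i}\hat\rho_i,\qquad\tilde w=\prod_i\tilde\rho_i .$$

Each $\tilde\rho_i$ has conditional mean $1$. By (5), its conditional second moment is at most $e^{\epsilon'^2}$. This proves the first two claims.

For fixed $x_1,\dots,x_i$, the laws $w_i\mu$ and $w_{i-1}\mu$ are mixtures, with the same weights, of output laws on adjacent datasets. Privacy in both directions gives

$$\mathbb E_\tau[w_{i-1}|\rho_i-\hat\rho_i|]=\mathbb E_\tau(w_i-e^{\epsilon'}w_{i-1})_++\mathbb E_\tau(e^{-\epsilon'}w_{i-1}-w_i)_+\le2\delta'.$$

Since $\mathbb E_{x_i}\rho_i=1$, we also have

$$\mathbb E_{x_i}|\hat\rho_i-\tilde\rho_i|=|\mathbb E_{x_i}\hat\rho_i-1|\le\mathbb E_{x_i}|\hat\rho_i-\rho_i| .$$

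Therefore each term of the identity

$$w-\tilde w=\sum_iw_{i-1}(\rho_i-\tilde\rho_i)\prod_{k>i}\tilde\rho_k$$

has expected absolute value at most $4\delta'$. ∎

*Proof of Lemma 3.* The likelihood ratio of the shifted dataset is

$$L_y=\prod_i(1+z_{iy}),\qquad z_{iy}=\frac{s(x_{iy}-\theta_y)}{1-\theta_y^2}.$$

Here $\mathbb Ez_{iy}=0$, $\mathbb Ez_{iy}^2\le4s^2/3$ and $|z_{iy}|\le1$. Consequently, $\mathbb EL_y^2\le e^{4D's^2/3}$ and $\mathbb EL_y^4\le e^{15D's^2}$.

Since $r_y=\mathbb E_S[wL_y]$, we can write $r_y-1=d_y+e_y$ with

$$d_y=\mathbb E_S[\tilde w(L_y-1)],\qquad e_y=\mathbb E_S[(w-\tilde w)L_y].$$

The variables $L_y-1$ are centered and depend on independent columns, so they are orthogonal. Bessel's inequality gives

$$\sum_{y\in Y}d_y^2\le\mathbb E_S\tilde w^2\cdot\max_y\mathbb EL_y^2\le\exp(\epsilon'^2D'+4D's^2/3).$$

Let $h(S)=\mathbb E_\tau|w-\tilde w|$. Then $\mathbb Eh\le4D'\delta'$. Also $h\le1+\mathbb E_\tau\tilde w$, so $\mathbb Eh^2\le4e^{\epsilon'^2D'}$. By Hölder's inequality,

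$$\mathbb E|e_y|\le\mathbb E[hL_y]\le(\mathbb Eh)^{1/2}(\mathbb Eh^2)^{1/4}(\mathbb EL_y^4)^{1/4}\le\frac3H\exp(\epsilon'^2D'+4D's^2).$$

Finally, $\psi_\eta(r_y)\le d_y^2/(2\eta)+|e_y|$. Summing over $y$ proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Let $j_n=\lfloor b^2/(2400D_n)\rfloor$. Since $D_n\ge D/50$, we have $j_n\le\ell$. If some $j_n=0$, the bound (2) exceeds $1$, so assume that all $j_n\ge1$. Set

$$Z=\sum_ne^{-j_n/6},\qquad\eta_n=\frac{e^{-j_n/6}}{8\ell Z}.$$

**Step 1: Comparison trees.** Fix a model $y$, the levels $u_{-y}$ of the other models, and a target level $t\in\{\ell,\dots,2\ell\}$. Let $A_n(\tau,v)$ be the expectation of $a_n(\tau,S_n)$ when $u_y=v$. By (1), the transcript law $\mathbb P_v$ for $u_y=v$ has prefix density $\prod_nA_n(\tau,v)$. All record laws have full support, so every $A_n(\tau,v)$ is positive on prefixes that can occur.

For client $n$, form a tree on $\{0,\dots,t\}$ by joining each $v\ge1$ to $p_n(v)=\max\{v-j_n,0\}$. Since $t\ge j_n$, we have $p_n(v)\le t-j_n$, and hence

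$$\pi(t)\le e^{-j_n}\pi(p_n(v)).\tag{7}$$

Label this edge by

$$r_{n,v}(\tau)=\frac{A_n(\tau,v)}{A_n(\tau,p_n(v))}.$$

This is the prefix density, relative to $\mathbb P_{p_n(v)}$, of the experiment in which the level is raised to $v$ in the data of client $n$ only. It is therefore a martingale under $\mathbb P_{p_n(v)}$.

Call the edge *quiet* when $|r_{n,v}-1|<\eta_n$. A path has at most $2\ell$ edges, so $A_n$ changes by a factor of at most $e^{4\ell\eta_n}$ along a quiet path. Moreover,

$$\prod_ne^{4\ell\eta_n}=e^{1/2}<2.\tag{8}$$

**Step 2: The first informative comparison.** Let $\sigma$ be the first step after which some edge of some client is not quiet, with $\sigma=\infty$ if there is none. On $\{\sigma=\infty\}$, all paths from $t$ to $0$ are quiet. By (8),

$$\mathbb P_t(\hat y=y,\ \sigma=\infty)\le2\,\mathbb P_0(\hat y=y).\tag{9}$$

Suppose that $\sigma<\infty$, and let $n$ be the client that speaks at step $\sigma$. All edges of the other clients are still quiet. In the tree of client $n$, choose a non-quiet edge $\{p_n(v),v\}$ closest to $t$. One of its endpoints is joined to $t$ by a quiet path. For every other client, $p_n(v)$ is joined to $t$ by a quiet path in that client's tree. By (8), the prefix at time $\sigma$ satisfies

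$$\frac{d\mathbb P_t}{d\mathbb P_{p_n(v)}}\le2\max\{1,r_{n,v}\}\le\frac8{\eta_n}\psi_{\eta_n}(r_{n,v}).$$

The second inequality holds because $|r-1|\ge\eta$ implies $\psi_\eta(r)\ge|r-1|/2\ge\eta/2$. No bound on the size of the last jump is needed.

The process $\psi_{\eta_n}(r_{n,v})$ is a nonnegative submartingale under $\mathbb P_{p_n(v)}$. Summing over the possible pairs $(n,v)$ and applying optional stopping gives

$$\mathbb P_t(\sigma<\infty)\le\sum_n\sum_{v=1}^t\frac8{\eta_n}\,\mathbb E_{p_n(v)}\psi_{\eta_n}(r_{n,v}),\tag{10}$$

where $r_{n,v}$ is now evaluated on the complete transcript.

**Step 3: Summing over models.** Fix $n$, $v$ and the whole level vector $u$. Draw the data of the other clients according to $u$. The transcript is then an $(\epsilon_n,\delta_n)$-DP mechanism of $S_n$, and $H^2D_n\delta_n\le1$.

Apply Lemma 3 with $Y=\{y:u_y=p_n(v)\}$ and $s=12(v-p_n(v))/b\le12j_n/b$. Its exponent is at most

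$$\frac{b_n^2}{D_n}+\frac{576j_n^2D_n}{b^2}\le\frac{j_n+1}4+\frac{j_n}4 .$$

For $y\in Y$, the ratio $r_y$ of that lemma is the ratio $r_{n,v}$ associated with $y$. Averaging over $u$ therefore gives

$$\sum_y\pi(p_n(v))\,\mathbb E_{u_{-y}}\mathbb E_{p_n(v)}\psi_{\eta_n}(r_{n,v})\le\frac6{\eta_n}e^{j_n/2}.\tag{11}$$

The success probability equals $\sum_{t=\ell}^{2\ell}\sum_y\pi(t)\,\mathbb E_{u_{-y}}\mathbb P_t(\hat y=y)$. Since $\sum_y\pi(0)\,\mathbb E_{u_{-y}}\mathbb P_0(\hat y=y)\le1$, the terms (9) contribute at most $2\sum_{t\ge\ell}e^{-t}\le4e^{-\ell}$. By (7) and (11), the terms (10) contribute at most

$$(\ell+1)(2\ell)\sum_n\frac{48e^{-j_n/2}}{\eta_n^2}\le C\ell^4Z^3 .$$

Since $e^{-j_n/6}\le e^{1/6}e^{-b^2/(14400D_n)}$, this proves (2). ∎

## Appendix D: Proof of Theorem 4

**The task.** Start from $\mathsf{Sel}(D,\epsilon/3)$, with $H$ models. Let $\mathbb F$ be a field of characteristic two with at least $2^H$ elements. Encode $x\in\{\pm1\}^H$ in the first $H$ bits of a field element.

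Put $k=\lfloor D/20\rfloor$, which is at least $D/25$. As part of the prior, draw a uniform polynomial $f$ over $\mathbb F$ of degree below $2k$. Write $f(z)=f_0(z)+z^kf_1(z)$, where $f_0$ and $f_1$ have degree below $k$. A record is

$$(z,\ f(z),\ f_1(z)+x),$$

where $z$ is uniform in $\mathbb F$ and $x$ is an independent record of the original task. The success criterion is unchanged.

**The reference client.** For a polynomial $h$ of degree below $2k$, let $e_h(S)$ be $D$ minus the number of distinct pairs $(z,h(z))$ that occur as the first two entries of records in $S$. This quantity has sensitivity $1$. Let $x_i^h$ be the sign vector obtained by subtracting $h_1(z_i)$ from the third entry of record $i$ and reading the first $H$ bits. Define

$$q_y(S)=\sum_h\Big(1-\frac{4e_h(S)}D\Big)_+\sum_{i=1}^Dx^h_{iy}.$$

Suppose that $e_h(S)<D/4$ and $e_{h'}(S')<D/4$, where $S$ and $S'$ are equal or adjacent. Then $h$ and $h'$ agree at more than $D/2-1\ge2k$ points, so $h=h'$. Hence at most one polynomial contributes on any adjacent pair, and $q_y$ has sensitivity at most $2+4=6$.

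By Theorem 1, sampling with weights $\exp(\epsilon q_y/12)$ is $\epsilon$-DP. With probability at least $1-D^2/|\mathbb F|$, the points $z_i$ are distinct and $e_f(S)=0$. The mechanism then coincides with that of Lemma 1 for budget $\epsilon/3$.

**The federation.** Call client $n$ small if $D_n<D/50$, so that $2D_n\le k$. In (1), take as reference measure the transcript law on some fixed datasets. By group privacy, the factors can be normalized so that $0\le a_n\le e^{b_n}$.

Fix the levels $u$, a transcript $\tau$ and a small client $n$. Let $A_n(f)$ be the expectation of $a_n(\tau,S_n)$ given $f$. Let $\bar A_n$ be its expectation on uniform records in $\mathbb F^3$.

At up to $k$ distinct points, the values of $f_0$ and $f_1$ are independent and uniform. Thus two datasets $S,S'$ of size $D_n$, drawn independently given $f$, are jointly within total variation distance $k^2/|\mathbb F|$ of uniform. It follows that

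$$\mathbb E_f(A_n(f)-\bar A_n)^2=\mathbb E[(a_n(\tau,S)-\bar A_n)(a_n(\tau,S')-\bar A_n)]\le2e^{2b_n}k^2/|\mathbb F| .$$

Now replace the data of all small clients by uniform records. Changing the factors in (1) one at a time shows that the law of $(u,\tau)$ moves by at most

$$Nk\,e^{\sum_nb_n}\sqrt{2/|\mathbb F|}$$

in total variation. Choose $\mathbb F$ so that this quantity and $D^2/|\mathbb F|$ are both at most $e^{-\epsilon^2D}$.

The modified experiment is a protocol for $\mathsf{Sel}(D,\epsilon/3)$. The PS draws $f$ publicly and simulates the small clients, and the other clients encode their own records. Encoding acts record by record, so their budgets are preserved. These clients satisfy $b_n\le(b/3)/100$, and Theorem 3 completes the proof. If there are no such clients, the output is independent of $u$ and succeeds with probability at most $Ce^{-c\epsilon^2D}$. ∎

## Appendix E: Proof of Theorem 5(a)

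Assume (3). Put $\gamma=\beta/6$, and give client $n$ the weight $\omega_n=\min\{1,b_n^2\}$.

**Step 1: A common size.** Assign each client with $D_n\ge D$ to the largest size $D'\le D_n$ of the form $2^iD$, where $0\le i\le\lceil\log_2b\rceil$. There are at most $2b$ sizes, and the largest is at least $b^2$. Hence $b^2/D'\le\max\{2b^2/D_n,1\}$. By (3), the clients assigned to some size $D'$ have total weight at least

$$Cb^6\gamma^{-10}e^{2\nu},\qquad\text{where }\nu=4b^2/D'\le4b.\tag{12}$$

We select only these clients.

Let $\mathcal M'$ be the subsampled version of $\mathcal M$ on $D'$ records. It is $(2b/D')$-DP and has the same output law $\mu$ on IID data. Put $w_y(S)=\mathcal M'(y\mid S)/\mu(y)$. Lemma 2 with $\delta'=0$ gives $\mathbb E_Sw_y^2\le e^\nu$.

**Step 2: A distribution on indices.** Fix any dataset $S_0$ and let $Q=\mathcal M'(\cdot\mid S_0)$. On the support of $Q$, put $r_y(S)=\mathcal M'(y\mid S)/Q(y)$ and $\bar r_y=\mu(y)/Q(y)$. Both are at most $e^{2b}$ by group privacy.

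The public coins are the points $t_1<t_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$, with independent marks $y_i\sim Q$. As in [15], define

$$g_i(S)=\frac{(r_{y_i}(S)/t_i)^2}{\sum_k(r_{y_k}(S)/t_k)^2},\qquad p_i=\mathbb E_Sg_i(S).$$

For the analysis, draw $S\sim P^{D'}$ and then $I\sim g(S)$. Given the public coins, $I$ has law $p$.

For fixed $S$, the mapping theorem shows that the points $\tilde t_i=t_i/r_{y_i}(S)$ form a unit-rate Poisson process with independent marks of law $\mathcal M'(\cdot\mid S)$. The choice of $I$ uses only the positions $\tilde t_i$. Hence $y_I$ has law $\mathcal M'(\cdot\mid S)$ given $S$, and law $\mu$ overall. It suffices to sample approximately from $p$.

**Step 3: Most of $p$ lies on large atoms.** We have $g_i\le(\min_k\tilde t_k)^2/\tilde t_i^2$. The first point of a unit-rate process has second moment $2$, so the Mecke formula gives

$$\Pr\{\tilde t_I>a\}\le\int_a^\infty2t^{-2}\,dt=2/a .$$

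Also, $\mathbb Ew_{y_I}(S)=\sum_y\mu(y)\,\mathbb E_Sw_y^2\le e^\nu$. Thus, with probability at least $1-2\gamma$,

$$t_I/\bar r_{y_I}=\tilde t_I\,w_{y_I}(S)\le B:=2e^\nu/\gamma^2 .$$

The set $\mathcal I=\{i:t_i\le B\bar r_{y_i}\}$ does not depend on $S$, and $\mathbb E|\mathcal I|=B$. Put $p_*=\gamma/B$. The probability that $I\in\mathcal I$ and $p_I<p_*$ is at most $\gamma$.

Let $m=\lceil\log_2(Be^{2b}/\gamma)\rceil=O(b+\ln(1/\gamma))$. By Markov's inequality for the number of points below $Be^{2b}$, we have $\mathcal I\subseteq[2^m]$ with probability at least $1-\gamma$. Call $i$ *heavy* if $i\le2^m$ and $p_i\ge p_*$. We have shown that

$$\mathbb E\sum_{i\text{ heavy}}p_i\ge1-4\gamma.\tag{13}$$

**Step 4: Private estimates.** For an index set $U$, let $g_U=\sum_{i\in U}g_i\in[0,1]$ and $p(U)=\sum_{i\in U}p_i$. On adjacent datasets, $g_U$ changes by a factor of at most $e^{8b/D'}$. Its sensitivity is therefore at most $8b/D'$.

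To report on $U$, client $n$ averages $g_U$ over all ordered $D'$-subsets of its records. This average has sensitivity at most $8b/D_n$. The client adds Laplace noise of scale $8b/b_n$. The report is $\epsilon_n$-DP, has mean $p(U)$, and has variance at most $129b^2/\omega_n$.

Put $\xi=p_*\gamma/(3m)$. Take a batch of clients with total weight at least $258b^2m/(\gamma\xi^2)$, and average their reports with weights $\omega_n$. By Chebyshev's inequality, the result is within $\xi$ of $p(U)$ with probability at least $1-\gamma/(2m)$. Forming $2m$ disjoint batches requires total weight

$$O(b^2m^4\gamma^{-9}e^{2\nu})=O(b^6\gamma^{-10}e^{2\nu}),$$

which (12) supplies.

**Step 5: Sampling.** The PS starts with $U=[2^m]$ and repeats the following $m$ times. It estimates the masses of the two halves of $U$ with two fresh batches. It then moves to a half with probability proportional to the positive part of its estimate, choosing arbitrarily if neither is positive. On reaching an index $i$, it outputs $y_i$.

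Fix a heavy index $i\in U$, and let $U'$ be the half that contains it. Both estimates are accurate with probability at least $1-\gamma/m$. In that case, the PS moves to $U'$ with probability at least

$$\frac{p(U')-\xi}{p(U)+2\xi}\ge\Big(1-\frac\gamma m\Big)\frac{p(U')}{p(U)} .$$

Multiplying over the $m$ steps shows that it reaches $i$ with probability at least $(1-2\gamma)p_i$. By (13), the total variation distance between the law of its index and $p$, averaged over the public coins, is at most $6\gamma=\beta$. ∎

## Appendix F: Proof of Theorem 6

Let $G=\lceil C^J\ln(2M/\gamma)\rceil$. Give type $j$ the size $D_j=100^jG$ and the capacity $b_j=300^{-j}G$.

For $i<j$ we have $D_i<D_j/50$, and for $i>j$ we have $b_i\le b_j/300$. Moreover, $b_j^2/D_i\ge10^{-7J}G$ for all $i,j$.

Apply Theorem 4 with type $j$ as the reference client and $M$ copies of every other type as the federation. This gives a task $\mathcal T_j$. Both the failure probability of type $j$ and the success probability of that federation are at most

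$$CG^4(JM)^3\exp(-c\,10^{-7J}G).$$

This is at most $\gamma/J$ when the constant in $G$ is large enough.

Draw the $J$ tasks independently, and let each record consist of one independent record from each task. The output is one answer per task. The utility is $V$ applied to the set of tasks solved.

Consider a group whose set of types is $A$. For each $j\in A$, a client of type $j$ solves $\mathcal T_j$ on its own. By monotonicity and a union bound, the value is at least $V(A)-\gamma$.

Conversely, let $j\notin A$. Any protocol for the combined task yields a protocol for $\mathcal T_j$ with the same budgets: the PS draws the distributions of the other tasks publicly, and each client generates the other components of its records. Thus $\mathcal T_j$ is solved with probability at most $\gamma/J$. With probability at least $1-\gamma$, the set of solved tasks is contained in $A$, so the value is at most $V(A)+\gamma$. ∎
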